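# How much can elliptical clipping be improved? Sharp constants for private sums of normally distributed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulsen releases the sum of $n$ Gaussian vectors with known mean and covariance in three steps: rescale by the inverse fourth root of the covariance, clip with probability $1/n$, and add Gaussian noise. I determine how far this can be improved.

First, let $n\ge1000$. Among mechanisms that clip with probability at most $1/n$ and add Gaussian noise, the best possible reduction in noise, taken over all dimensions and covariances, is exactly the factor $(1+z)^2/(4z)$, where $z=\Phi^{-1}(1-\frac1{2n})$.

Second, I allow arbitrary mechanisms with $\rho$-concentrated differential privacy and count all of the error. For $\rho\to0$ and dimension $d=o(n\rho)$, I find the optimal error for every covariance, including its leading constant. It is attained by a new clipping rule, and radial clipping can be a factor 2 worse. If also $\rho=n^{-o(1)}$, $\ln n=o(d)$ and $d=n^{\beta+o(1)}$, the largest gain over Poulsen's mechanism is asymptotic to $\sqrt{\ln n/(8(1-\beta))}$ for $\beta\le\frac12$, and to $\sqrt{\beta\ln n/2}$ for $\beta\ge\frac12$.

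## 1 Introduction

A private sum must hide every individual's contribution, and the usual way to achieve this is to clip each vector and add noise. When some directions of the data vary more than others, the clipping region should be an ellipsoid. Its shape then determines the accuracy.

Poulsen [16] studies this choice for Gaussian data with standard deviations $\sigma_j$. He would like the least noise subject to a clipping probability of $1/n$. Since that probability has no closed form, he constrains the expected squared norm instead, and obtains the scaling $\sigma_j^{-1/2}$. He leaves open what this substitution costs, how much error the clipping adds, and which clipping probability is best. The same *fourth-root scaling* is used in AdaCliP [15], PLAN [1] and GeoClip [8], and by Dagan et al. [6].

The closest optimality results do not answer these questions. Dagan et al. prove optimality for the population mean up to logarithmic factors, and the effect in question is smaller than a logarithm. Nikolov and Tang [14] prove near-optimality of Gaussian noise among *unbiased* mechanisms on bounded domains. Wei, Bienstock and Polychroniadou [19] obtain asymptotic optimality in high dimension among *additive-noise* mechanisms.

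Theorem 1 gives the exact cost of the substitution under Poulsen's own design rule, for $n\ge1000$. Theorems 2 and 3 treat all mechanisms under concentrated privacy, with no assumption of unbiasedness or additivity. They show that when $\rho\to0$ and $d=o(n\rho)$, it is asymptotically optimal to give the $k$ leading coordinates a clipping probability of at most about $k/(n\rho)$, simultaneously for every $k$. Theorem 4 computes the resulting worst-case gain.

## 2 Definitions & Preliminaries

**The dataset** $X$ has independent rows $x_1,\dots,x_n$ from a known nondegenerate Gaussian distribution on $\mathbb R^d$. After a translation and a rotation, a generic row is
$$x=(\sigma_1Z_1,\dots,\sigma_dZ_d),\qquad \sigma_1\ge\dots\ge\sigma_d>0,$$
where the $Z_j$ are independent standard normals. Its covariance is denoted $\Sigma$. Two datasets are neighbors if they differ in one row, and privacy is required for all neighbors, however unlikely.

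**Definition 2.1** (Privacy). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for all neighbors and all events $S$. It is $\rho$-zCDP [4] if its output laws $P,P'$ on neighbors satisfy
$$\mathbb E_{P'}\big[(dP/dP')^\alpha\big]\le e^{\alpha(\alpha-1)\rho}\quad\text{for all }\alpha>1 .$$

**Lemma 2.1** ([2, 4]). *Add $\mathcal N(0,s^2I)$ to a query of $l_2$-sensitivity $\Delta$. The result is $\Delta^2/(2s^2)$-zCDP. For $\varepsilon>0$ and $0<\delta<1$, it is $(\varepsilon,\delta)$-DP if and only if $s\ge\Delta\sigma_{opt}$, where $\sigma_{opt}>0$ depends only on $\varepsilon$ and $\delta$.*

**Error Measure.** As in [16], the target is the sum $f(X)=\sum_ix_i$ of the actual dataset. I put $\mathrm{Err}(M)=\mathbb E\|M(X)-f(X)\|^2$, averaged over both the data and the mechanism. $\mathrm{OPT}$ denotes the infimum of $\mathrm{Err}$ over all $\rho$-zCDP mechanisms.

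### 2.1 Gaussian Random Variables

For $0<p<1$ and nonzero weights $w_j\ge0$, define $z_p$ and $Q_p(w)$ by
$$\Pr[|Z_1|>z_p]=p,\qquad \Pr\Big[\sum_jw_jZ_j^2>Q_p(w)\Big]=p .$$
Then $z_p^2\le2\ln(1/p)$, and $z_p^2\sim2\ln(1/p)$ as $p\to0$. I use four published inequalities.

**Lemma 2.2.** *Let $x$ be a centered Gaussian vector and $C$ a closed symmetric convex set.*

1. *(Prékopa [17]) If $K$ is measurable and $\frac12(K-K)\subseteq C$, then $\Pr[x\in C]\ge\Pr[x\in K]$.*
2. *(Latała and Oleszkiewicz [12]) If $\Pr[x\notin C]\le p$, then $\Pr[x\notin tC]\le\Pr[|Z_1|>tz_p]$ for $t\ge1$. In particular, $Q_p(w)\le(z_p/z_{p'})^2Q_{p'}(w)$ for $p\le p'$.*
3. *(Khatri [11]) The events $x\notin C$ and $|\langle v,x\rangle|>1$ are nonnegatively correlated, for every $v$.*
4. *(Laurent and Massart [13]) With $\ell=\ln(1/p)$,*
$$Q_p(w)\le\|w\|_1+2\|w\|_2\sqrt\ell+2\|w\|_\infty\ell\le\Big(\sqrt{\|w\|_1}+\sqrt{2\ell\|w\|_\infty}\Big)^2 .$$

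## 3 Algorithms

For a positive semidefinite $A$, let $\mathcal E_A$ be the image of the unit ball under $A^{1/2}$. Its support function is $v\mapsto\sqrt{v^TAv}$. Given an odd map $\pi:\mathbb R^d\to\mathcal E_A$, consider
$$M(X)=\sum_i\pi(x_i)+\mathcal N(0,cA).$$
By Lemma 2.1, this is $(\varepsilon,\delta)$-DP for $c=4\sigma_{opt}^2$, and $\rho$-zCDP for $c=2/\rho$. The clipping errors are independent and centered, so
$$\mathrm{Err}(M)=c\operatorname{tr}A+n\,\mathbb E\|x-\pi(x)\|^2. \tag{1}$$

### 3.1 Radial clipping

*Radial clipping* takes $A$ positive definite and $\pi(x)=x/\max(1,R)$, where $R^2=x^TA^{-1}x$. For positive weights $w$, the matrix $A=Q_p(w)\operatorname{diag}(\sigma_j^2/w_j)$ gives clipping probability exactly $p$. The least trace obtainable in this way is
$$V_p(\sigma)=\inf_{w>0}\;Q_p(w)\sum_j\frac{\sigma_j^2}{w_j}.$$

Poulsen's mechanism, which I call $M_0$, uses $w=\sigma$ and $p=1/n$. Its trace is
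$$F_n(\sigma)=\|\sigma\|_1\,Q_{1/n}(\sigma).$$

Its clipping error is small. Write $z=z_{1/n}$. Lemma 2.2(2) gives $\Pr[R>1+t]\le e^{-z^2t}/n$ for $t\ge0$. Also $\|x-\pi(x)\|^2\le(R-1)_+^2\operatorname{tr}A$. Hence
$$cF_n(\sigma)\le\mathrm{Err}(M_0)\le(c+2z^{-4})F_n(\sigma). \tag{2}$$

### 3.2 Prefix clipping

Radial clipping damages every coordinate of a clipped point. The following rule sacrifices the coordinates of low variance first. It is related to the hybrid clipping of [20], but that method gives each subspace a fixed budget. Here the later coordinates use whatever the earlier ones leave.

**Algorithm 1** Prefix clipping

> **Input:** dataset $X$, weights $w>0$, slack $\theta>0$, privacy parameter $\rho$
>
> **Output:** $\rho$-zCDP estimate of $f(X)$
>
> 1. Set $a_j\leftarrow(1+\theta)\sigma_j^2/w_j$ for each $j$.
> 2. For each row $i$, find the largest $k\in\{0,\dots,d\}$ with $\sum_{j\le k}x_{i,j}^2/a_j\le1$, and set the coordinates after $k$ to zero.
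> 3. Return the sum of the resulting rows plus $\mathcal N\big(0,\frac2\rho\operatorname{diag}(a)\big)$.

Step 2 is an odd map into $\mathcal E_{\operatorname{diag}(a)}$, so the algorithm is private and (1) applies. With $N=n\rho>d$, the weights will be a minimizer of
$$U_N(\sigma)=\min_{w>0}\Big\{\sum_j\frac{\sigma_j^2}{w_j}\;:\;\Pr\Big[\sum_{j\le k}w_jZ_j^2>1\Big]\le\frac kN\ \text{ for }k=1,\dots,d\Big\}. \tag{3}$$

The function $s\mapsto\Pr[\sum_je^{s_j}Z_j^2\le1]$ is log-concave [5]. Therefore (3) is a convex program in the variables $\ln w_j$, and so is Poulsen's original problem with its single constraint.

## 4 Gaussian Data

### 4.1 Clipping points

I first bound how quickly the clipping threshold $Q_p(w)$ changes with a weight. Differentiating in the weights and appealing to unimodality is an established technique [3, 18, 9]. What I need from it are the sharp bounds $1\le\partial_jQ_p\le z_p^2$.

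Let $S=\frac12\sum_jw_jZ_j^2$ with positive weights. This is a sum of gamma variables with scales $w_j$ and shapes $\alpha_j=\frac12$. Let $E,E'$ be independent standard exponentials, and let $g$, $g_j$ and $g_{jk}$ be the densities of $S$, $S+w_jE$ and $S+w_jE+w_kE'$. They are smooth and positive on $(0,\infty)$. Comparing Laplace transforms gives
$$g=g_j+w_jg_j',\qquad g_k=g_{jk}+w_jg_{jk}',\qquad g_j-g_k=(w_k-w_j)g_{jk}', \tag{4}$$
$$y\,g(y)=\sum_j\alpha_jw_jg_j(y),\qquad \partial_j\Pr[S>y]=\alpha_jg_j(y). \tag{5}$$
These identities hold for arbitrary shapes. For shapes $\frac12$, implicit differentiation yields
$$\partial_jQ_p(w)=g_j(y)/g(y)\quad\text{at }y=Q_p(w)/2. \tag{6}$$
Sums of independent gamma variables are self-decomposable, and hence unimodal by Yamazato's theorem [21].

**Lemma 4.1.** *Suppose that $w_1$ is the largest weight.*

1. *The density of any sum of independent gamma variables is nonincreasing to the right of its mean.*
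2. *$g_1\le g$ on $(0,\mathbb ES]$, and $g(\mathbb ES)\ge\max g_1$.*
3. *$g_j(\mathbb ES)/g(\mathbb ES)\le1+9.1\,w_j/w_1$ for every $j$.*

**Proof**

For part 1, allow arbitrary shapes and let $m$ be a mode of $g$. If $m=0$ there is nothing to prove. Otherwise $g_j(m)\le g(m)$, because $g_j$ is an average of translates of $g$. Then (5) gives $m\le\mathbb ES$.

For part 2, let $m$ be a mode of $g_1$. It is positive because $g_1(0+)=0$, and so $g(m)=g_1(m)$ by (4). Also by (4),
$$w_jg_{1j}'(m)=g_1(m)-g_{1j}(m)\ge0,$$
and therefore $g_j(m)\ge g_1(m)=g(m)$ for every $j$. Now (5) gives $m\ge\mathbb ES$. Thus $g_1'\ge0$ on $(0,\mathbb ES]$, which means $g\ge g_1$ there. Part 1 gives $g(\mathbb ES)\ge g(m)=\max g_1$.

Part 3 is proved in Appendix A. ■

**Lemma 4.2.** *Let $w>0$. If $p\le e^{-3}$, then $\partial_jQ_p(w)\ge\partial_kQ_p(w)\ge1$ whenever $w_j\ge w_k$. If $p\le1/1000$, then also $\partial_jQ_p(w)\le z_p^2$ for all $j$.*

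**Proof**

The case $d=1$ is immediate. Otherwise sort the weights in decreasing order, and let $y=Q_p(w)/2$.

*Lower bound and ordering.* I claim that
$$\Pr[S>\mathbb ES+w_1+w_2]\ge e^{-3}. \tag{7}$$

For $d=2$, polar coordinates give $S=\frac12(w_1+w_2)EB$, where $B\in(0,2)$ has mean 1 and is independent of the exponential $E$. The probability in (7) is then $\mathbb Ee^{-3/B}$. On $(0,2]$, the function $e^{-3/b}$ lies above its tangent $e^{-3}(3b-2)$ at 1. Indeed it is convex up to $3/2$, concave afterwards, and $e^{-3/2}>4e^{-3}$. This proves (7) for $d=2$.

Now raise $w_3,\dots,w_d$ from zero, one at a time. While $w_j$ moves, the derivative of the probability in (7) is $\frac12(g_j-g)=-\frac12w_jg_j'$, evaluated at $\mathbb ES+w_1+w_2$. This is nonnegative by Lemma 4.1(1), which proves (7).

Consequently $y\ge\mathbb ES+w_1+w_2$. Lemma 4.1(1) gives $g_j'(y)\le0$, and $g_{jk}'(y)\le0$ for $j\ne k$. The first assertion follows from (4) and (6).

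*Upper bound.* By the ordering, it suffices to treat $j=1$. Put $q=z_p^2$, which exceeds $10.8$, and define
$$\lambda=\frac{1-1/q}{w_1},\qquad\gamma_j=\frac1{1-\lambda w_j},\qquad\tilde w_j=\gamma_jw_j,\qquad y^*=\frac12\sum_j\tilde w_j .$$
Reweighting the law of $S$ by $e^{\lambda S}$ replaces $w$ by $\tilde w$, and the new mean is $y^*$. Marking the new densities with a tilde, we have
$$\frac{g_j}{g}=\gamma_j\frac{\tilde g_j}{\tilde g},\qquad\gamma_j=1+(q-1)\frac{\tilde w_j}{\tilde w_1}.$$
Since $q-1>9.1$, Lemma 4.1(3) gives $g_j(y^*)\le\gamma_j^2g(y^*)$.

Keep $w_1$ and $\lambda$ fixed, and raise $w_2,\dots,w_d$ from zero, one at a time. At the start, $\Pr[S>y^*]=\Pr[Z_1^2>q]=p$. Since $\partial y^*/\partial w_j=\gamma_j^2/2$, the derivative of this probability is
$$\tfrac12\big(g_j(y^*)-\gamma_j^2g(y^*)\big)\le0 .$$
Thus $y\le y^*$ at the end. Applying Lemma 4.1(2) to $\tilde w$ gives $\partial_1Q_p(w)=q\,\tilde g_1(y)/\tilde g(y)\le q$. ■

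Integrating the lower bound shows that for $p\le e^{-3}$, in any order of the weights,
$$Q_p(w)\ge z_p^2w_1+\sum_{j\ge2}w_j\ge\|w\|_1. \tag{8}$$

### 4.2 Noise scaling

Call a mechanism *admissible* if it is $(\varepsilon,\delta)$-DP and has the form $\sum_i\pi(x_i)+\mathcal N(0,\Gamma)$ with $\Pr[\pi(x)\ne x]\le1/n$. The measurable map $\pi$ and the covariance $\Gamma$ are otherwise arbitrary. Its *noise* is $\operatorname{tr}\Gamma$, the quantity analysed in [16].

**Lemma 4.3.** *If $A$ is positive definite and $\Pr[x\notin\mathcal E_A]\le p$, then $\operatorname{tr}A\ge V_p(\sigma)$. The infimum of the noise over admissible mechanisms is $4\sigma_{opt}^2V_{1/n}(\sigma)$.*

**Proof**

Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W=\Sigma^{1/2}A^{-1}\Sigma^{1/2}$. The hypothesis says that $Q_p(w)\le1$. The rearrangement inequality for traces gives
$$\operatorname{tr}A=\operatorname{tr}(\Sigma W^{-1})\ge\sum_j\sigma_j^2/w_j\ge V_p(\sigma).$$

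For an admissible mechanism, let $K=\{x:\pi(x)=x\}$. This set has positive measure, so its differences span $\mathbb R^d$. Hence $\Gamma$ is nonsingular, since otherwise two neighbors would have mutually singular outputs. Lemma 2.1 then gives $\frac12(K-K)\subseteq\mathcal E_A$ for $A=\Gamma/(4\sigma_{opt}^2)$. By Lemma 2.2(1), the first assertion applies with $p=1/n$. Radial clipping gives the matching upper bound. ■

**Theorem 1** (Exact cost of the fourth-root scaling). *Let $n\ge1000$ and $z=z_{1/n}$. Then*
$$\sup_{d,\sigma}\frac{F_n(\sigma)}{V_{1/n}(\sigma)}=\frac{(1+z)^2}{4z}.$$
*That is, no admissible mechanism reduces the noise of $M_0$ by more than this factor, and every smaller factor is achieved for some covariance.*

**Proof**

Write $Q=Q_{1/n}$ and fix $w>0$. Integrating Lemma 4.2 along the segment from $w$ to $\sigma$ gives
$$Q(\sigma)\le Q(w)+z^2\sum_j(\sigma_j-w_j)_+-\sum_j(w_j-\sigma_j)_+ .$$
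For every $t>0$,
$$zt+z^2(t-1)_+-(1-t)_+\le\frac{(1+z)^2}4t^2,$$
because the difference is $(\frac{1+z}2t-1)^2$ for $t\le1$ and $(\frac{1+z}2t-z)^2$ for $t\ge1$. Take $t=\sigma_j/w_j$, multiply by $w_j$, and sum. Together with the inequality of arithmetic and geometric means, this gives
$$2\sqrt{zF_n(\sigma)}\le z\|\sigma\|_1+Q(\sigma)\le Q(w)+\frac{(1+z)^2}4\sum_j\frac{\sigma_j^2}{w_j}.$$
Minimizing over positive multiples of $w$ turns the right side into $(1+z)\big(Q(w)\sum_j\sigma_j^2/w_j\big)^{1/2}$. Therefore $4zF_n\le(1+z)^2V_{1/n}$.

For the matching example, let $d=m+1$ and
$$\sigma=(1,\ z/m,\dots,z/m),\qquad w=(1/z,\ z/m,\dots,z/m).$$
As $m\to\infty$, the law of large numbers gives $Q(\sigma)\to z^2+z$ and $Q(w)\to2z$. Also $\|\sigma\|_1=1+z$ and $\sum_j\sigma_j^2/w_j=2z$. Thus $F_n\to z(1+z)^2$, while $\limsup V_{1/n}\le4z^2$. ■

The factor is the constant of Kantorovich's inequality for the interval $[1,z]$. It is about $1.40$ at $n=10^3$ and $1.77$ at $n=10^6$, and it grows like $\sqrt{\ln n/8}$.

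### 4.3 Expectation of error

I now remove all restrictions on the form of the mechanism. The next proof uses a variance bound of Hammersley–Chapman–Robbins type to find an ellipsoid, following Nikolov and Tang [14], who build on [7]. Hoeffding's projection [10] replaces their assumption of unbiasedness, and comparing three neighboring datasets preserves the constant.

**Theorem 2** (Reduction to ellipsoids). *There is an absolute constant $C$ such that, for all $n$, $d$, $\sigma$ and $0<\rho\le1$,*
$$\mathrm{OPT}\le\inf_{A\succeq0\text{ diagonal}}\Big\{\frac2\rho\operatorname{tr}A+n\,\mathbb E\operatorname{dist}(x,\mathcal E_A)^2\Big\}\le(1+C\sqrt\rho)\,\mathrm{OPT}.$$

**Proof**

The left inequality is (1), with $\pi$ the nearest-point projection onto $\mathcal E_A$.

For the right inequality, let $M$ be $\rho$-zCDP with finite error. Define
$$h_i(u)=\mathbb E[M\mid x_i=u]-\mathbb EM,\qquad\xi=M-\mathbb EM-\sum_ih_i(x_i).$$
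We have $\mathbb E[\xi\mid x_i]=0$ for every $i$, so orthogonality gives
$$\mathrm{Err}(M)=\|\mathbb EM\|^2+\sum_i\mathbb E\|h_i(x)-x\|^2+\mathbb E\|\xi\|^2. \tag{9}$$

Choose the index $i$ with the smallest summand, and write $h=h_i$. Let $P_u$ be the law of $M-\mathbb EM-\sum_{k\ne i}h_k(x_k)$ when $x_i=u$ and the other rows are random. Its mean is $h(u)$. Any two of these laws satisfy the zCDP inequalities, because those hold for the joint law of the other rows and the output, and survive post-processing. Choose $u_0$ such that the covariance $\Gamma$ of $P_{u_0}$ has $\operatorname{tr}\Gamma\le\mathbb E\|\xi\|^2$.

Fix $u$. Put $\Lambda=dP_u/dP_{-u}$ and $K=dP_{-u}/dP_{u_0}$, and let $\mathbb E'$ denote expectation under $P_{-u}$. Privacy and $\mathbb E'K\ge1$ give
$$\mathbb E'(\Lambda-1)^2\le e^{2\rho}-1,\qquad\mathbb E'(K-1)^2\le e^{6\rho}-1 .$$
Privacy in both directions also gives $\mathbb E'\Lambda^{\pm8/\sqrt\rho}=O(1)$. Since $|e^t-1|\le\sqrt\rho\,e^{2|t|/\sqrt\rho}$, it follows that $\mathbb E'(\Lambda-1)^4=O(\rho^2)$. By Cauchy–Schwarz,
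$$\int\frac{(dP_u-dP_{-u})^2}{dP_{u_0}}=\mathbb E'(\Lambda-1)^2+\mathbb E'\big[(\Lambda-1)^2(K-1)\big]\le2\rho(1+C\sqrt\rho)=:\gamma^2 .$$
Another application of Cauchy–Schwarz gives, for every $v$,
$$\langle v,h(u)-h(-u)\rangle=\int\langle v,y-h(u_0)\rangle\,(dP_u-dP_{-u})(y)\le\gamma\sqrt{v^T\Gamma v}.$$

Thus $\frac12(h(u)-h(-u))\in\mathcal E_A$ for $A=\gamma^2\Gamma/4$. Since $x$ is symmetric,
$$\mathbb E\operatorname{dist}(x,\mathcal E_A)^2\le\mathbb E\big\|\tfrac12(h(x)-h(-x))-x\big\|^2\le\mathbb E\|h(x)-x\|^2 .$$
Together with (9), this shows that $A$ has objective value at most $(1+C\sqrt\rho)\mathrm{Err}(M)$.

It remains to make $A$ diagonal. The quantity
$$\operatorname{dist}(x,\mathcal E_A)=\sup_{\|v\|\le1}\big(\langle v,x\rangle-\sqrt{v^TAv}\big)$$
is nonnegative and convex in $A$. So the objective is convex, and it is invariant under sign changes of the coordinates. Averaging over the sign changes replaces $A$ by its diagonal without increasing the objective. ■

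**Theorem 3** (Optimal error with its constant). *Let $N=n\rho$. If $\rho\to0$ and $d/N\to0$, then uniformly in $\sigma$,*
$$\mathrm{OPT}=(1+o(1))\,\frac2\rho\,U_N(\sigma).$$
*Algorithm 1 attains this, with the weights from (3) and with $\theta\to0$ sufficiently slowly.*

**Proof**

Fix $\theta\in(0,1)$.

*Lower bound.* Take any $A=\operatorname{diag}(a)\succeq0$, and write its objective value in Theorem 2 as $\frac2\rho W$, so that
$$W=\sum_ja_j+\frac N2\,\mathbb E\operatorname{dist}(x,\mathcal E_A)^2 .$$
Define
$$p_k=(k/N)^{1-\theta},\qquad\eta_k^2=\frac{2W}{Np_k},\qquad a_k'=(1+\theta)a_k+(1+1/\theta)\eta_k^2 .$$
Since $\sum_{k\le d}\eta_k^2\le2W(d/N)^\theta/\theta$, we have $\sum_ka_k'\le(1+\theta+o(1))W$.

By Markov's inequality, $\operatorname{dist}(x,\mathcal E_A)\le\eta_k$ with probability at least $1-p_k$. The $\eta_j$ decrease with $j$. So on this event, every $v$ supported on the first $k$ coordinates satisfies
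$$\langle v,x\rangle\le\Big(\sum_ja_jv_j^2\Big)^{1/2}+\eta_k\|v\|\le\Big(\sum_ja_j'v_j^2\Big)^{1/2}.$$
Taking $v_j=\sigma_jZ_j/a_j'$ for $j\le k$ shows that the weights $w_j'=\sigma_j^2/a_j'$ satisfy $Q_{p_k}(w_1',\dots,w_k')\le1$. Lemma 2.2(2) then gives, uniformly in $k\le d$,
$$Q_{k/N}(w_1',\dots,w_k')\le\frac{z_{k/N}^2}{z_{p_k}^2}=\frac{1+o(1)}{1-\theta}.$$
Dividing $w'$ by the largest of these ratios makes it feasible in (3). Hence $U_N\le\big(\frac{1+\theta}{1-\theta}+o(1)\big)W$. Now apply Theorem 2.

*Upper bound.* Let $w$ attain (3). By (8), $\|w\|_1\le1$, so Cauchy–Schwarz gives
$$U_N(\sigma)\ge\|\sigma\|_1^2. \tag{10}$$
The noise of Algorithm 1 is $\frac2\rho(1+\theta)U_N$. Coordinate $k$ is erased on the event $B_k=\{\sum_{j\le k}w_jZ_j^2>1+\theta\}$. Once $d/N$ is small enough, Lemma 2.2(2) gives $\Pr[B_k]\le(k/N)^{1+\theta/2}$ for every $k$. By Hölder's inequality, $\mathbb E[Z_k^2\mathbf 1_{B_k}]\le C_\theta(k/N)^{1+\theta/4}$.

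Since $k\sigma_k\le\|\sigma\|_1$, the clipping term of (1) is at most
$$\frac{C_\theta}\rho\Big(\frac dN\Big)^{\theta/4}\sum_kk\sigma_k^2\le\frac{C_\theta}\rho\Big(\frac dN\Big)^{\theta/4}\|\sigma\|_1^2=o(U_N/\rho).$$

All the estimates are uniform in $\sigma$. Letting $\theta\to0$ slowly completes the proof. ■

## 5 Evaluation

I now compare $M_0$, calibrated to $\rho$-zCDP, with the best of all $\rho$-zCDP mechanisms. Throughout this section I assume
$$\rho\to0,\qquad\rho=n^{-o(1)},\qquad d=o(n\rho),\qquad\ln n=o(d),\qquad\frac{\ln d}{\ln n}\to\beta\in[0,1]. \tag{11}$$
Put $L=\ln N\sim\ln n$. By (2) and Theorem 3, uniformly in $\sigma$,
$$\mathrm{Err}(M_0)/\mathrm{OPT}\sim F_n(\sigma)/U_N(\sigma).$$
I normalize $\sigma_1=1$ and write $T=\|\sigma\|_1$.

**Theorem 4** (Largest possible improvement). *Under (11),*
$$\sup_\sigma\frac{\mathrm{Err}(M_0)}{\mathrm{OPT}}\sim\begin{cases}\sqrt{\dfrac{\ln n}{8(1-\beta)}}&\text{if }\beta\le\frac12,\\[3mm]\sqrt{\dfrac{\beta\ln n}2}&\text{if }\beta\ge\frac12.\end{cases}$$

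**Proof**

Let $m_\beta$ be the maximum of $uD$ subject to $0\le u\le1$, $D\ge0$ and $(1-\beta)u+D\le1$. It equals $1/(4(1-\beta))$ for $\beta\le\frac12$, and $\beta$ otherwise. The claimed value is $\sqrt{m_\beta L/2}$.

*Upper bound.* Let $w$ attain (3), and set $u=2Lw_1$ and $D=\sum_{j\ge2}w_j$. The constraint $k=1$ gives $u\le1+o(1)$. The constraint $k=d$ and (8) give $(1-\beta)u+D\le1+o(1)$. Hence $uD\le m_\beta+o(1)$. By Cauchy–Schwarz and Lemma 2.2(4),
$$U_N\ge\frac{2L}u+\frac{(T-1)^2}D\ge2(T-1)\sqrt{\frac{2L}{uD}},\qquad F_n\le T\big(\sqrt T+\sqrt{2\ln n}\big)^2 .$$

- If $T\le L^{1/4}$, then $U_N\ge2L/u$ gives $F_n/U_N=O(L^{1/4})$.
- If $T\ge L^{3/4}$, then (10) gives the same bound.
- Otherwise $F_n\le(2+o(1))TL$ and $T\to\infty$, so $F_n/U_N\le(1+o(1))\sqrt{m_\beta L/2}$.

*Example.* Let $(u,D)$ attain $m_\beta$. Put $\tau=\sqrt{2LD/u}$ and
$$\sigma=\Big(1,\frac\tau{d-1},\dots,\frac\tau{d-1}\Big),\qquad w=\Big(\frac u{2L},\frac D{d-1},\dots,\frac D{d-1}\Big). \tag{12}$$
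Split the probability $k/N$ equally between the first coordinate and the others. Lemma 2.2(4) gives, uniformly in $k$,
$$Q_{k/N}(w_1,\dots,w_k)\le\frac uL\ln\frac{2N}k+\frac{D\big(\sqrt k+\sqrt{2\ln(2N)}\big)^2}{d-1}=u\Big(1-\frac{\ln k}L\Big)+\frac{Dk}d+o(1).$$
The main term is convex in $k$, and it is at most $1+o(1)$ at both $k=1$ and $k=d$. So $w$ is feasible after scaling by $1-o(1)$, and
$$U_N\le(1+o(1))\Big(\frac{2L}u+\frac{\tau^2}D\Big)=(4+o(1))\frac Lu .$$
On the other hand, $F_n\ge\tau z_{1/n}^2\sim2L\tau$. The ratio is at least $(1-o(1))\sqrt{uDL/2}$. ■

The same example shows that tuning the ellipsoid and its radius is not enough.

**Corollary 5.1.** *Assume (11) with $\beta=1$, and take $\sigma$ from (12). For every positive definite $A$, radial clipping to $\mathcal E_A$ with noise covariance $\frac2\rho A$ has error at least $(2-o(1))\mathrm{OPT}$.*

**Proof**

Here $u=D=1$ and $\tau=\sqrt{2L}$, so $\mathrm{OPT}\le(8+o(1))L/\rho$. We may assume that the radial mechanism has error at most $20L/\rho$. Then (1) gives $\mathbb E\|x-\pi(x)\|^2\le20L/N$.

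Fix $\theta>0$. When $R>1+\theta$ and $|Z_1|>1$, we have $\|x-\pi(x)\|\ge\theta/(1+\theta)$. Markov's inequality and Lemma 2.2(3) therefore give $\Pr[R>1+\theta]\le p$, where $p=C_\theta L/N$. By Lemma 4.3, (8) and Cauchy–Schwarz,
$$(1+\theta)^2\operatorname{tr}A\ge V_p(\sigma)\ge(z_p+\tau)^2\sim8L .$$
Since $\theta$ is arbitrary, the noise alone is at least $(16-o(1))L/\rho$. ■

Finally I evaluate the Zipf family used in the experiments of [16]. Below, $\zeta$ is the Riemann zeta function.

**Corollary 5.2.** *Assume (11) with $\beta>0$, and let $\sigma_j=j^{-\alpha}$ for a fixed $\alpha\ge0$. Then $\mathrm{Err}(M_0)/\mathrm{OPT}$ has the following limit.*

| Skewness | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Limit | $1$ | $1+2/\beta$ | $\zeta(\alpha)/\zeta(2\alpha)$ |

**Proof**

For $\alpha<1$ we have $\|\sigma\|_2^2\le T$ and $L=o(T)$. For $\alpha\ge1$ we have $\|\sigma\|_2=O(1)$. In both cases, (8) and Lemma 2.2(4) give $F_n\sim T(T+2L)$.

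For $0<t<1$, the weights $w_j=\min\{t^2\sigma_j/T,\ (1-t)^2/(2L)\}$ are feasible in (3), by Lemma 2.2(4). Hence
$$U_N\le\frac{T^2}{t^2}+\frac{2L\|\sigma\|_2^2}{(1-t)^2}.$$

If $\alpha\le1$, then $L\|\sigma\|_2^2=o(T^2)$, so this bound and (10) give $U_N\sim T^2$. For $\alpha=1$, also $T\sim\beta L$.

If $\alpha>1$, then $T\to\zeta(\alpha)$, and the bound gives $U_N\le(2+o(1))L\zeta(2\alpha)$. The $k$th constraint in (3) forces $w_k\le z_{k/N}^{-2}$. Thus $U_N\ge\sum_k\sigma_k^2z_{k/N}^2\ge(2-o(1))L\zeta(2\alpha)$. Dividing $F_n$ by $U_N$ gives the three limits. ■

## 6 Discussion & Future work

The fourth-root scaling loses most when one dominant direction sits above many weak ones. The dominant direction needs room for a rare large value. The weak directions together have an almost constant squared norm, and need little room beyond its mean. A constraint on the expected squared norm treats these two needs alike.

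Prefix clipping gains more because the weak directions can borrow that room whenever the dominant coordinate is of ordinary size. In Theorem 4, the constraint $k=d$ alone determines the answer for $\beta<\frac12$. For $\beta>\frac12$ the constraint $k=1$ also binds, which explains the change of formula at $d=\sqrt n$.

It would be interesting to determine the leading constant at a fixed $\rho$, and to test prefix clipping in private gradient descent.

### 6.1 Limitations

As in [16], the mean and covariance are known. The results concern the sum of the dataset. For estimating the population mean, sampling error may dominate the errors studied here.

The threshold $n\ge1000$ in Theorem 1 comes from Appendix A, and I do not claim that it is the smallest possible. Theorems 2–4 concern concentrated privacy. They give no lower bound for arbitrary mechanisms that satisfy only a single $(\varepsilon,\delta)$ guarantee with $\delta>0$. Theorems 3 and 4 are asymptotic, and convergence may be slow.

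## 7 Conclusion

Under Poulsen's design rule and for $n\ge1000$, the fourth-root scaling loses at most a factor $(1+z)^2/(4z)$ in noise, and this factor is sharp. Under concentrated privacy with $\rho\to0$ and $d=o(n\rho)$, replacing his single clipping constraint by the nested constraints (3) gives a mechanism whose leading constant cannot be improved for any covariance.

## Appendix

### A Proof of the density estimate in Lemma 4.1(3)

Scale so that $w_1=1$, and put $s=\|w\|_2\ge1$ and $y=\mathbb ES=\frac12\sum_kw_k$. I will show that
$$|g_j'(y)|\le\frac{3.185}{s^2}\qquad\text{and}\qquad g(y)\ge\frac{0.35}{s^2}. \tag{13}$$
Since $g_j=g-w_jg_j'$ and $3.185/0.35=9.1$, this proves the claim.

**Proof**

*The derivative.* The moment generating function of $g_j$ is
$$G(\omega)=(1-w_j\omega)^{-1}\prod_k(1-w_k\omega)^{-1/2}.$$
In the sectors $\pi/3\le|\arg\omega|\le\pi/2$ it is analytic and $O(|\omega|^{-3/2})$. We may therefore move the Fourier inversion integral from the imaginary axis to the rays $\omega=te^{\pm i\pi/3}$, and then differentiate:
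$$g_j'(y)=-\frac1{2\pi i}\int\omega\,G(\omega)e^{-\omega y}\,d\omega .$$
Now $|1-ue^{i\pi/3}|^2=1-u+u^2\ge\frac34$. With $\psi(u)=u+\ln(1-u+u^2)$, it follows that
$$|g_j'(y)|\le\frac2{\pi\sqrt3}\int_0^\infty t\exp\Big(-\frac14\sum_k\psi(w_kt)\Big)dt .$$

Define $\phi(u)=u^2/2$ for $u\le3$, and $\phi(u)=u+\frac32+2\ln(u/3)$ for $u\ge3$. Then $\psi\ge\phi$:

- On $[0,3]$, use $\psi'(u)=u(1+u)/(1-u+u^2)$. The difference $\psi(u)-u^2/2$ starts at zero, increases up to $u=2$, and then decreases to $\ln7-\frac32>0$.
- For $u\ge3$, use $1-u+u^2\ge\frac34u^2$ and $\ln(27/4)>\frac32$.

The ratio $\phi(u)/u^2$ is nonincreasing, so $\sum_k\phi(w_kt)\ge\phi(st)$. By Jensen's inequality,
$$\int_0^\infty te^{-\phi(t)/4}dt=4(1-e^{-9/8})+4e^{-9/8}\,\mathbb E\sqrt{9+12E}\le4+4e^{-9/8}(\sqrt{21}-1)<8.66 .$$
Since $8.66\cdot2/(\pi\sqrt3)<3.185$, the first bound in (13) follows.

*The density.* By Lemma 4.1(2), it suffices to bound $\max g_1$ from below.

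Suppose that $s^2\ge1.65$. A density bounded by $H$ has variance at least $1/(12H^2)$, and $g_1$ has variance $s^2/2+1$. Hence
$$s^2\max g_1\ge\frac{s^2}{\sqrt{6s^2+12}}\ge\frac{1.65}{\sqrt{21.9}}>0.35 .$$

Suppose instead that $1\le s^2\le1.65$. The density $g_1$ is the convolution of the gamma density $\varphi(t)=\frac2{\sqrt\pi}\sqrt t\,e^{-t}\mathbf 1_{t>0}$ with the law of $B=\frac12\sum_{k\ge2}w_kZ_k^2$, whose variance is $(s^2-1)/2$. The convex function $t^{-1/2}e^{1-t}$ lies above its tangent $(5-3t)/2$ at 1. Therefore
$$\varphi(t)\ge\varphi(1)\,\frac{t(5-3t)}2$$
for $t>0$, and this also holds for $t\le0$, where the right side is nonpositive. Since $\varphi(1)>0.415$,
$$s^2\max g_1\ge s^2\,\mathbb E\,\varphi(1+\mathbb EB-B)\ge0.415\,s^2\Big(1-\frac34(s^2-1)\Big).$$
The last expression is concave in $s^2$, and it exceeds $0.35$ at both $s^2=1$ and $s^2=1.65$. This proves (13). ■
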